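# A SHORT PROOF OF THE SENSITIVITY BOUND FOR DECENTRALIZED KRASNOSEL'SKIĬ–MANN ITERATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Private decentralized learning rests on estimates of how far one sample can move the trained model. The main such estimate in *A General Differentially Private Learning Framework for Decentralized Data* concerns the stochastic decentralized Krasnosel'skiĭ–Mann iteration, and its proof combines a spectral consensus lemma with a perturbed stability recursion. We prove the same theorem, with the same constants and for all admissible step sizes, without either tool. Bounded residuals control every update except the last. At the last update, averaging removes the mixing matrix and nonexpansiveness is used once. The argument takes a few lines and gives a smaller bound that is independent of the graph. Two examples delimit the result.

## 1 INTRODUCTION

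In decentralized learning, agents fit a common model by alternating local computation with communication over a graph. Anonymous (n.d.), which we call the source paper, describes a family of such methods by one scheme, the stochastic decentralized Krasnosel'skiĭ–Mann (D-KM) iteration. Its main result about this iteration, Theorem 1, bounds the change in the output when one sample is replaced. This is the theorem we reprove. The other theorems of that paper concern general private algorithms and noise distributions, and we do not treat them.

The existing proof follows the analysis of decentralized stochastic gradient descent by Sun et al. (2021). It first uses the spectral gap to bound the distance from each agent to the network average. It then rewrites each update as a centralized update plus an error, estimates that error, and solves a stability recursion in the manner of Hardt et al. (2016). Recent bounds of Wang et al. (2026a;b), which are sharper for small steps, still contain a consensus term.

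Arguments that avoid consensus estimates are known under other hypotheses. Richards & Rebeschini (2020) study a different algorithm, in which mixing follows the local step. Le Bars et al. (2024), whose work is closest to ours, treat the present update order and recover the centralized bound. They also point out that the bound of Sun et al. does not vanish as the sample size grows. However, they require steps limited by the diagonal of the mixing matrix, whereas the source theorem allows every step in $(0,1]$.

Our observation is that the network term in the source theorem already exceeds the largest distance by which two runs can separate before their final update. A stability argument is therefore needed for one update only. The ingredients are standard: we couple the runs as in Hardt et al. (2016), and we use the fact that doubly stochastic mixing preserves averages, as in Nedić & Ozdaglar (2009). We have not seen this reduction to one update in earlier work. Our contributions are the following.

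1. We give a self-contained proof of the full sensitivity theorem that uses no eigenvalues, no consensus estimate and no recursion in expectation.
2. We obtain a stronger inequality, valid for each realization of the sampling and for every doubly stochastic matrix.
3. We determine, up to a factor depending on the spectral gap, when the replaced position may be chosen after the sampling. We also show that the centralized bound fails on the full range of step sizes.

Section 2 fixes the setting, and Section 3 states the theorem. Section 4 contains the complementary results, on which the main proof does not depend. Section 5 concludes. All proofs are in the appendix.

## 2 PROBLEM STATEMENT

We recall the model of the source paper in its own notation.

**Problem setting:** There are $M$ agents, each holding $N$ samples. The $i$-th sample of agent $m$ is $\xi_{i(m)}$, and we call $(m,i)$ its position. Agent $m$ maintains a vector $x^k(m)\in\mathbb R^p$. After $K\ge1$ updates, the output is
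$$x^K=\frac1M\sum_{m=1}^M x^K(m).$$

**Definition 1 (Mixing Matrix)** *A mixing matrix for a connected graph on the agents is a symmetric matrix $\mathbf W=[w_{ml}]$ that is positive on the diagonal and on edges, vanishes elsewhere, and satisfies $\operatorname{null}(\mathbb I-\mathbf W)=\operatorname{span}\{\mathbf 1\}$ and $\mathbb I\succeq\mathbf W\succ-\mathbb I$.*

Let $\lambda\in[0,1)$ be the largest modulus of an eigenvalue of $\mathbf W$ other than $1$. As usual, $\lambda^0=1$ also when $\lambda=0$.

**Definition 2 (Stochastic D-KM)** *Let $T(\cdot\,;\xi)$ be nonexpansive for every sample $\xi$, that is, $\|T(u;\xi)-T(v;\xi)\|\le\|u-v\|$. Given steps $\alpha_k\in(0,1]$, set $x^0(m)=0$ and*
$$x^{k+1}(m)=\sum_{l=1}^M w_{ml}\,x^k(l)+\alpha_k\Big(T\big(x^k(m);\xi_{i_k(m)}\big)-x^k(m)\Big),\tag{1}$$
*where the index $i_k(m)$ drawn by agent $m$ at time $k$ is uniform on $\{1,\dots,N\}$.*

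## 3 SENSITIVITY OF D-KM FROM ITS LAST UPDATE

This section defines the quantity to be bounded, states the theorem, and compares its proof with earlier ones.

**Definition 3 (Sensitivity)** *Fix a position $(m_*,i_*)$. For data sets $\Xi',\Xi''$ that agree outside this position, let $x^K,y^K$ be the outputs of (1) run with the same indices. Define*
$$\Delta_K=\Delta_K(m_*,i_*):=\sup_{\Xi',\Xi''}\|x^K-y^K\|.$$

Expectations are taken over the indices. The source proof likewise fixes the position and uses the same indices in both runs. A bound on $\mathbb E\Delta_K$ for every position also bounds the supremum of $\mathbb E\|x^K-y^K\|$ over all adjacent pairs. Section 4 discusses taking the maximum over positions inside the expectation.

**Assumption 1** *There is a constant $B$ such that $\|T(x;\xi)-x\|\le B$ for all $x$ and $\xi$.*

The source paper also assumes that the loss is convex, closed, proper and subdifferentiable. We need no property of the loss beyond those stated for $T$. Write
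$$S:=\sum_{k=0}^{K-2}\alpha_k,$$
so that $S=0$ when $K=1$.

**Theorem 1 ($\Delta_K$-Sensitivity)** *Under Assumption 1, for every position and every realization of the indices,*
$$\Delta_K\le 2BS+\frac{2B\alpha_{K-1}}{M}\,\mathbf 1\{i_{K-1}(m_*)=i_*\}.\tag{2}$$
*Consequently,*
$$\mathbb E\Delta_K\le 2BS+\frac{2B\alpha_{K-1}}{NM}\le U_K,\tag{3}$$
*where*
$$U_K:=\frac{2B\sum_{k=0}^{K-1}\alpha_k}{NM}+4B\sum_{k=0}^{K-1}(1+2\alpha_k)\sum_{j=0}^{k-1}\alpha_j\lambda^{k-1-j}.$$

The inequality $\mathbb E\Delta_K\le U_K$ is Theorem 1 of Anonymous (n.d.). The complete proof is in Appendix A.2.1, and Table 1 compares it with the earlier arguments. To translate the condition of Le Bars et al. (2024), we take $T=I-(2/\beta)\nabla\ell$ for a convex $\beta$-smooth loss $\ell$.

Table 1: Ingredients of sensitivity proofs for update (1)

| Proof | Steps covered | Spectral consensus estimate | Use of nonexpansiveness and of the sampling law |
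|---|---|---|---|
| Source paper, after Sun et al. (2021) | $\alpha_k\le1$ | Needed | Every update |
| Le Bars et al. (2024) | $\alpha_k\le\min_m w_{mm}$ | Not needed | Every update |
| This paper | $\alpha_k\le1$ | Not needed | Last update only |

The proof of (2) applies unchanged to any norm, to any initialization shared by the two runs, and to doubly stochastic matrices that are asymmetric, disconnected or time-varying. On every graph it gives $\Delta_K\le2B\alpha K$ for constant steps $\alpha$, and $\Delta_K\le2B(1+\ln K)$ for $\alpha_k=1/(k+1)$. The corresponding orders reported in the source paper for a ring are $M^2\alpha K$ and $M^2\ln K$.

The proof is short because $U_K$ is generous. In particular, the growth of $U_K$ with $\lambda$ is no evidence that poor connectivity increases sensitivity. Like $U_K$, our bound does not vanish as $N\to\infty$ when $K\ge2$. For small steps, the results of Le Bars et al. (2024) and Wang et al. (2026a;b) can be much sharper than both.

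## 4 SCOPE OF THE SENSITIVITY BOUND

We now consider two natural attempts to strengthen the source theorem.

**Choosing the position after the sampling:** The source paper defines sensitivity by a supremum over adjacent data sets, without saying how that supremum interacts with the randomness. Its proof uses that the replaced sample is drawn with probability $1/N$, which corresponds to Definition 3. The most demanding alternative is the random variable
$$\Delta_K^{\max}:=\max_{m,i}\Delta_K(m,i).$$
Our proof covers this quantity for the usual step schedules. For arbitrary schedules, the bound $U_K$ is false for it.

**Theorem 2 (Worst Position)** *Under Assumption 1, if $\alpha_{K-1}\le MS$, then $\Delta_K^{\max}\le U_K$ for every realization. This includes all nonincreasing schedules with $K\ge2$. Conversely, if $B>0$, $N\ge2$ and $\alpha_{K-1}>13MS/(1-\lambda)$, then some nonexpansive $T$ satisfying Assumption 1 has $\Delta_K^{\max}>U_K$ for every realization.*

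**Dropping the network term:** One might try to deduce Theorem 1 by extending the centralized bound $2B\sum_k\alpha_k/(NM)$ to all steps in $(0,1]$. This is impossible, even on the complete graph. Our example exploits the known instability of decentralized gradient descent at large steps (Yuan et al., 2016). Let $F_0=0,F_1=1,F_2=1,\dots$ be the Fibonacci numbers.

**Theorem 3 (Failure of the Centralized Bound)** *Let $B>0$ and let $K\ge6$ be even. Take $M=2(F_{K-3}+1)$, $N=1$, $w_{ml}=1/M$ and $\alpha_k=1$. There are a nonexpansive $T$ on $\mathbb R$ satisfying Assumption 1 and two adjacent data sets with $|x^K-y^K|\ge B/2$. The operator $T$ is a gradient step on a smooth convex loss.*

For these parameters, the centralized bound equals $2BK/M$ and tends to zero exponentially in $K$.

## 5 CONCLUSION

The sensitivity theorem for D-KM follows from a bound on how quickly two runs can separate, together with one application of nonexpansiveness to the averaged final update. This removes the spectral analysis from the proof and the graph from the bound, while retaining all step sizes in $(0,1]$. On that range, the centralized term alone does not bound the sensitivity.

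## REFERENCES

Anonymous. A general differentially private learning framework for decentralized data. Manuscript under double-blind review, n.d.

Moritz Hardt, Ben Recht, and Yoram Singer. Train faster, generalize better: Stability of stochastic gradient descent. In *International Conference on Machine Learning*, pp. 1225–1234, 2016.

Batiste Le Bars, Aurélien Bellet, Marc Tommasi, Kevin Scaman, and Giovanni Neglia. Improved stability and generalization guarantees of the decentralized SGD algorithm. In *International Conference on Machine Learning*, 2024. arXiv:2306.02939.

Angelia Nedić and Asuman Ozdaglar. Distributed subgradient methods for multi-agent optimization. *IEEE Transactions on Automatic Control*, 54(1):48–61, 2009.

Dominic Richards and Patrick Rebeschini. Graph-dependent implicit regularisation for distributed stochastic subgradient descent. *Journal of Machine Learning Research*, 21, 2020.

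Tao Sun, Dongsheng Li, and Bao Wang. Stability and generalization of decentralized stochastic gradient descent. In *AAAI Conference on Artificial Intelligence*, volume 35, pp. 9756–9764, 2021.

Jiahuan Wang, Ping Luo, Ziqing Wen, Dongsheng Li, and Tao Sun. Unveiling high-probability generalization in decentralized SGD. arXiv:2605.10205, 2026a.

Jiahuan Wang, Ziqing Wen, Ping Luo, Dongsheng Li, and Tao Sun. Stability and generalization for decentralized Markov SGD. arXiv:2605.01701, 2026b.

Kun Yuan, Qing Ling, and Wotao Yin. On the convergence of decentralized gradient descent. *SIAM Journal on Optimization*, 26(3):1835–1854, 2016.

## A APPENDIX

### A.1 PRELIMINARIES

Definition 1 gives $w_{ml}\ge0$, $\mathbf W\mathbf 1=\mathbf 1$ and $\mathbf W=\mathbf W^\top$. Thus every row and every column of $\mathbf W$ is a probability vector. The proof of (2) uses nothing else about $\mathbf W$. None of the proofs below relies on an outside result.

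### A.2 PROOF OF MAIN RESULTS

#### A.2.1 Proof of Theorem 1

Fix the indices and two data sets that agree outside $(m_*,i_*)$.

*Before the last update.* Let $D_k=\max_m\|x^k(m)-y^k(m)\|$. The rows of $\mathbf W$ are probability vectors and each residual has norm at most $B$, so (1) gives $D_{k+1}\le D_k+2B\alpha_k$. Since $D_0=0$,
$$D_{K-1}\le2BS.\tag{A1}$$

*The last update.* Write $\alpha=\alpha_{K-1}$, $u_m=x^{K-1}(m)$ and $v_m=y^{K-1}(m)$. Let $T'_m,T''_m$ be the operators that agent $m$ applies at this update in the two runs. The columns of $\mathbf W$ sum to one, so averaging (1) gives
$$x^K-y^K=\frac1M\sum_{m=1}^M\Big[(1-\alpha)(u_m-v_m)+\alpha\,(T'_mu_m-T'_mv_m)\Big]+\frac\alpha M\sum_{m=1}^M\big(T'_mv_m-T''_mv_m\big).$$
Each square bracket has norm at most $D_{K-1}$, because $T'_m$ is nonexpansive and $0<\alpha\le1$. A term of the second sum vanishes unless $m=m_*$ and $i_{K-1}(m_*)=i_*$. In that case its norm is at most $2B$, since $T'_mv_m$ and $T''_mv_m$ both lie within $B$ of $v_m$. Using (A1) and taking the supremum over the data sets proves (2).

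*The expectation.* The indicator in (2) has mean $1/N$, which gives the first inequality in (3). For the second, keep only $k=K-1$ in the first sum of $U_K$ and only the terms $j=k-1$ in its double sum:
$$U_K\ge\frac{2B\alpha_{K-1}}{NM}+4BS.\tag{A2}$$
This completes the proof. ∎

#### A.2.2 Proof of Theorem 2

Write $\alpha=\alpha_{K-1}$. Inequality (2) holds at every position, so $\Delta_K^{\max}\le2BS+2B\alpha/M$. If $\alpha\le MS$, this is at most $4BS$, and hence at most $U_K$ by (A2).

For the converse, take $p=1$ and $T(x;\xi)=x+\xi$ with $\xi\in[-B,B]$. Averaging (1) gives
$$x^K=\frac1M\sum_{k=0}^{K-1}\alpha_k\sum_{m=1}^M\xi_{i_k(m)}.$$
Given the indices, choose the position drawn by agent 1 at the last update. Put $B$ there in $\Xi'$ and $-B$ in $\Xi''$. This shows that $\Delta_K^{\max}\ge2B\alpha/M$. On the other hand, $N\ge2$, $1+2\alpha_k\le3$ and summation of the geometric series give
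$$U_K\le\frac{B(S+\alpha)}{M}+\frac{12BS}{1-\lambda}\le\frac{B\alpha}{M}+\frac{13BS}{1-\lambda}<\frac{2B\alpha}{M}.$$
∎

#### A.2.3 Proof of Theorem 3

Use the sample space $\{-1,0,1,2\}$ and define
$$T(x;\xi)=x+B\xi\quad(\xi=-1,0,1),\qquad T(x;2)=x-\max\{-B,\min\{2x,B\}\}.$$
These maps are continuous and piecewise linear with slopes $\pm1$, so they are nonexpansive. Their residuals are bounded by $B$. They are unit gradient steps on linear losses and on a Huber loss, respectively. All iterates scale linearly with $B$, so we may assume $B=M$.

Agent 1 holds the sample $1$ in $\Xi'$ and $-1$ in $\Xi''$. In both data sets, $M/2$ other agents hold $2$, and the remaining agents hold $0$. Since $T(\cdot\,;0)$ and $T(\cdot\,;2)$ are odd and $T(-x;-1)=-T(x;1)$, we have $y^k(m)=-x^k(m)$ for all $k,m$.

In the run on $\Xi'$, let $a_k$ be the network average and let $z_k$ be the common iterate of the agents holding $2$. Whenever $|z_k|\le M/2$, update (1) gives
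$$a_{k+1}=a_k+1-z_k,\qquad z_{k+1}=a_k-2z_k.\tag{A3}$$
The solution of (A3) from $(0,0)$ takes the values $(0,0),(1,0),(2,1),(2,0),(3,2)$ at $k=0,\dots,4$. For $k\ge4$ it is
$$a_k=3+(-1)^kF_{k-4},\qquad z_k=1+(-1)^kF_{k-2}.$$
This follows by induction from $F_{k-2}-F_{k-4}=F_{k-3}$ and $2F_{k-2}-F_{k-4}=F_{k-1}$.

This solution satisfies $|z_k|\le1+F_{K-3}=M/2$ for all $k\le K-1$, so it agrees with the actual run through time $K$. Since $K$ is even and $2F_{K-4}\ge F_{K-3}$,
$$|x^K-y^K|=2a_K=6+2F_{K-4}\ge1+F_{K-3}=\frac B2.$$
∎
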